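\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\it Proof.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Average Entropy of a Subsystem in Time:\\ Linear Growth and Page Saturation for Two Coupled Gaussian Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two systems of dimensions $m\le n$, with independent Hamiltonians from the Gaussian unitary ensemble, are coupled through one pair of $d$-level contacts by a fixed nonzero interaction with vanishing partial traces. Initially the pair of contacts and the two remainders are in a product state. For $m,t\to\infty$ with $\ln t=o(\ln m)$, the entropy of a subsystem at time $t$ is proved to be, to leading order, the energy average of $\min\{v(E)t,\ln m\}$. The velocity $v(E)$ is strictly positive at every coupling strength, so the entropy grows linearly and then saturates at Page's value. The average Tsallis entropy is obtained for $q-1$ of order $1/\ln m$. If the coupling is afterwards sent to zero, $v\sim\Gamma\ln(1/\Gamma)$, where $\Gamma$ is the golden rule rate.
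\end{abstract}

\maketitle

\section{Introduction}

A part of an isolated quantum system acquires entropy by becoming entangled with the rest. The amount to be expected in the end is given by Page's formula \cite{Page,Proofs} for the average over all pure states: the smaller part is almost maximally mixed. Its applications to thermalization and to black hole radiation \cite{Page2} assume that an actual Hamiltonian produces this much entropy, and that it does so at a steady rate.

Malacarne, Mendes and Lenzi \cite{MML} computed the same average for the Tsallis entropy,
\begin{equation}
S^{(q)}=\frac{1-\tr\rho^{\,q}}{q-1},
\end{equation}
and recovered Page's formula as $q\to1$. They ended by asking for this limit when the states come from time evolution under Gaussian Hamiltonians, including ensembles that treat the two parts separately in order to describe nearly isolated systems. For such averages they could point to results at $q=2$ \cite{Lubkin}.

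Much has been learned since. Evolution under a single Gaussian matrix is studied in Refs.~\cite{GUEdyn,deBoer}. Weakly coupled chaotic systems have been treated by perturbative and semiclassical methods \cite{weak}. Closest to the present work, Dadras, Kitaev and Zhang \cite{DKZ} summed the leading diagrams in the coupling $\lambda$, continued the result to $q=1$, and predicted a growth rate of order $\lambda^2\ln\lambda^{-2}$. Their method does not reach the saturation. Linear growth followed by saturation is expected quite generally \cite{growth}. It has been derived for free fermions \cite{free}, for random circuits and related models \cite{circuits}, and for a self-dual kicked chain \cite{BKP}. For interacting, time-independent Hamiltonians a linear upper bound is known \cite{SIE}. The difficulty lies in the lower bound and in the existence of a rate.

Here we settle both points, at every coupling strength, for a Gaussian ensemble of the kind asked for in Ref.~\cite{MML}. Each part has its own Gaussian Hamiltonian, and the two touch through one pair of $d$-level contacts, by a fixed interaction without one-body terms. Let $m$ be the smaller dimension. Starting from the states in Eq.~(\ref{model}) below, we prove that
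\begin{equation}\label{intro}
\langle S_A(t)\rangle=(1+o(1))\int\min\{v(E)\,t,\ \ln m\}\,\mu(E)\,dE
\end{equation}
as $m,t\to\infty$ with $\ln t=o(\ln m)$. Here $\mu$ is the limiting energy distribution of the initial state, and $v(E)>0$ for $\mu$-almost every $E$. No continuation in $q$ is used.

Section II recalls Page's result, defines the ensemble and disposes of the infinite-time average. Section III compares large subsystems with infinite ones, which are then solved in Secs.~IV and V. Equation~(\ref{intro}) and its Tsallis version are obtained in Sec.~VI, and the weak coupling law for $v$ in Sec.~VII. Section VIII contains a summary.

\section{Haar Average and Time Average}

Let $A$ and $B$ have dimensions $m\le n$. Write $S(\rho)=-\tr\rho\ln\rho$ and $S_A=S(\rho_A)$. The average of $S_A$ over all pure states of $AB$ is \cite{Page,Proofs}
\begin{equation}
S_{m,n}=\sum_{k=n+1}^{mn}\frac1k-\frac{m-1}{2n}=\ln m-O(1).
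\end{equation}

To introduce dynamics, fix an integer $d\ge2$ and real numbers $\sigma>0$ and $\lambda\ne0$. Fix also a Hermitian matrix $V$ on $\mathbb C^d\otimes\mathbb C^d$ whose two partial traces vanish, normalized by $\tr V^2=d^2$. An Ising or Heisenberg bond between two spins is an example. The spaces of $A$ and $B$ are $\mathbb C^{m/d}\otimes\mathbb C^d$ and $\mathbb C^d\otimes\mathbb C^{n/d}$, and $V$ acts on the two factors $\mathbb C^d$, the contacts. We consider
\begin{equation}\label{model}
H=H_A+H_B+\lambda V,\qquad \psi(t)=e^{-iHt}\,(e_A\otimes\phi\otimes e_B).
\end{equation}
The matrices $H_A$ and $H_B$ act on all of $A$ and all of $B$. They are independent members of the Gaussian unitary ensemble (GUE), with entry variances $1/m$ and $\sigma^2/n$. The unit vector $\phi\in\mathbb C^d\otimes\mathbb C^d$ is fixed, and $e_A,e_B$ are any deterministic unit vectors. We write $\langle\cdot\rangle$ for the ensemble average, $(\cdot,\cdot)$ for inner products, and $C$ for constants independent of $m,n,t$.

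The average over infinite time, denoted by a bar, follows from a known argument \cite{Linden,HH}:
\begin{equation}\label{bar}
\ln m-\ln(8d^4)\le\langle\overline{S_A}\rangle\le\ln m .
\end{equation}
To apply that argument we check that, almost surely, different unordered pairs of eigenvalues of $H$ have different sums. This is the nonvanishing of a polynomial in $H_A,H_B$, so one example suffices. Give $H_A,H_B$ rationally independent eigenvalues and multiply them by a large number. The only coincidences at leading order are between the pairs $\{ij,kl\}$ and $\{il,kj\}$ with $i\neq k$, $j\ne l$. At first order they are split by $\lambda\tr V[(\rho_i-\rho_k)\otimes(\rho'_j-\rho'_l)]$, where $\rho_i,\rho_j'$ are the contact marginals of the eigenvectors. This analytic function of the two eigenbases is not identically zero, because differences of orthogonal pure states span the traceless matrices. Generic eigenbases therefore give an example.

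Let $\bar\rho$ be the time average of $|\psi\rangle\langle\psi|$. The property just checked gives \cite{Linden}
\[
\overline{\tr\rho_A^2}\le\tr\bar\rho_A^{\,2}+\tr\bar\rho_B^{\,2}\le(m+n)\tr\bar\rho^{\,2}.
\]
By unitary invariance we may take $e_A,e_B$ Haar distributed and independent of $H$. Each eigenvector $u$ then has $\langle|(u,\psi(0))|^4\rangle\le4d^4/(mn)^2$, so $\langle\tr\bar\rho^{\,2}\rangle\le4d^4/mn$. Equation~(\ref{bar}) follows from $S_A\ge-\ln\tr\rho_A^2$ and Jensen's inequality.

This argument gives no information on how the entropy is produced. For that purpose we follow the whole entanglement spectrum. If $Q\ge0$ has finite trace, let $F_Q(r)$ be the sum of its $\lfloor e^r\rfloor$ largest eigenvalues. For a bipartite vector $\chi$ with reduced operator $\rho_\chi$, put $F_\chi=F_{\rho_\chi}$. We shall use two standard facts. First,
\begin{equation}
F_\chi(r)^{1/2}=\max\{\|(P\otimes1)\chi\|:\ P\text{ a projection of rank at most }e^r\}
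\end{equation}
is a seminorm in $\chi$, bounded by $\|\chi\|$. Second, $\|\chi\|^2-F_\chi(r)$ is the squared distance from $\chi$ to the vectors of Schmidt rank at most $e^r$.

\section{Large Subsystems}

Let $\gamma_0=1,\gamma_1,\dots,\gamma_{d^2-1}$ be Hermitian $d\times d$ matrices with $\tr\gamma_\alpha\gamma_\beta=d\delta_{\alpha\beta}$, so that $\sum_\alpha\gamma_\alpha x\gamma_\alpha=d\tr x$. Then $H_A=d^{-1}\sum_\alpha X_\alpha\otimes\gamma_\alpha$, where the $X_\alpha$ are independent GUE matrices of size $N=m/d$ and entry variance $1/N$. The same holds for $H_B/\sigma$ with $N=n/d$.

The limit $N\to\infty$ is described by Voiculescu's semicircular operators \cite{Voi}. Let $\mathcal F$ be the Hilbert space whose orthonormal basis consists of the finite words in the letters $\alpha$. Let $\Omega$ be the empty word, and let $l_\alpha$ add the letter $\alpha$ on the left. Replacing each $X_\alpha$ by $\widehat X_\alpha=l_\alpha+l_\alpha^*$, on both sides, we obtain a bounded operator $\widehat H$ on $(\mathcal F\otimes\mathbb C^d)\otimes(\mathbb C^d\otimes\mathcal F)$. Put
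\[
\xi(t)=e^{-i\widehat Ht}(\Omega\otimes\phi\otimes\Omega),
\]
and let $\mu$ be the spectral measure of $\widehat H$ in the state $\xi(0)$.

Let $c_0=e^2\|\widehat H\|$. Since $\widehat H$ is a finite sum of product operators, we have the following.

\smallskip
\noindent(T) For an integer $L\ge c_0|t|$, the Taylor polynomial of degree $L$ approximates $e^{-i\widehat Ht}$ within $e^{-L}$ in norm. This polynomial changes word lengths by at most $L$, and multiplies Schmidt ranks by at most $e^{CL}$.
\smallskip

Asymptotic freeness compares $\psi(t)$ with $\xi(t)$ at fixed $t$. We need times at which the number of relevant words far exceeds $m$.

\begin{lemma}\label{finite}
Let $L=\lceil c_0t+2\ln m\rceil$ and suppose $L^4\le m/d$. For $0\le r\le r'$,
\begin{equation}\label{compare}
F_{\xi(t)}(r)-\frac{CL^2}m\le\langle F_{\psi(t)}(r)\rangle\le F_{\xi(t)}(r')+C\Big(e^{r-r'}+\frac{L^{12}e^r}{m}\Big)^{1/4}.
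\end{equation}
\end{lemma}

\begin{proof}
We first embed $\mathcal F$ in the space of random vectors, in the spirit of the path recording used for Haar unitaries in Ref.~\cite{MH}. The square integrable functions of the $X_\alpha$ form a Bose Fock space. On random vectors in $\mathbb C^N$ we have $X_\alpha=c_\alpha+c_\alpha^*$, where $c_\alpha=N^{-1/2}\sum_{ij}|i\rangle\langle j|\,a^*_{\alpha ij}$ and the $a^*_{\alpha ij}$ are creation operators. Hence
\begin{equation}\label{cc}
c_\alpha^*c_\beta=\delta_{\alpha\beta}+\frac1N\sum_{i,j,l}|j\rangle\langle l|\,a^*_{\beta il}\,a_{\alpha ij}.
\end{equation}
Regard the last sum as a matrix with row index $(\alpha,j)$ and column index $(\beta,l)$. It exchanges this index with the corresponding labels of one boson. On $k$-boson states it is thus a sum of $k$ unitaries, and the matrix $(c^*_\alpha c_\beta)$ is within $k/N$ of the identity.

With $e=e_A$ or $e_B$, define
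\[
J(\alpha_k\cdots\alpha_1)=c_{\alpha_k}\cdots c_{\alpha_1}e={:}X_{\alpha_k}\cdots X_{\alpha_1}{:}\,e ,
\]
where the colons denote normal ordering. Then $c_\alpha J=Jl_\alpha$, and words of different lengths have orthogonal images. Induction on the length gives, on words of length at most $2L$ and in the mean square norm,
\begin{equation}\label{iso}
\|J^*J-1\|\le CL^2/N,\qquad\|X_\alpha J-J\widehat X_\alpha\|\le CL/N.
\end{equation}
Let $\mathcal J=J_A\otimes1\otimes1\otimes J_B$, and let $P_L$ project onto pairs of words of length at most $L$. By Eq.~(\ref{iso}) and (T), the vector $\mathcal JP_L\xi(t')$ satisfies the Schr\"odinger equation of $H$, for $t'\le t$, up to an error $C(L/m+e^{-L})$. Duhamel's formula gives
\begin{equation}\label{duh}
\langle\|\psi(t)-\mathcal JP_L\xi(t)\|^2\rangle^{1/2}\le CL^2/m .
\end{equation}

Next we show that, if $\zeta=P_L\zeta$ and $\|\zeta\|\le1$, then
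\begin{equation}\label{purity}
\langle\tr\rho_{\mathcal J\zeta}^2\rangle\le\tr\rho_\zeta^2+CL^{12}/m .
\end{equation}
The left side contains four copies of $\zeta$ or $\bar\zeta$. Fix the lengths of their eight words, which can be done in $(L+1)^8$ ways, and apply Wick's theorem. We get a sum over a pairing $\pi$ of the letters of $A$ and a pairing $\pi'$ of those of $B$. By normal ordering, no pair lies within one word. Each term has the form $w(\pi)w(\pi')Z(\pi,\pi')$. Here $w(\pi)\ge0$ is the contribution of $\pi$ to $\langle(e,X^{k_1}X^{k_2}e)(e,X^{k_3}X^{k_4}e)\rangle$ for a single GUE matrix $X$. The factor $Z$ is a complete contraction of four tensors of norm at most one, none of them contracted with itself. Hence $|Z|\le1$ by the Cauchy--Schwarz inequality, however many words there are.

The nested pairing of the first word with the second and of the third with the fourth exists when $k_1=k_2$ and $k_3=k_4$, and has weight one. The terms nested on both sides add up to $\tr\rho_\zeta^2$. It remains to show that all other pairings have total weight at most $CL^4/N$.

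Let $U_0=1$, $U_1=x$, $U_{k+1}=xU_k-U_{k-1}$ be the Chebyshev polynomials, which are the matching polynomials of paths. Contracting two adjacent factors $X$ gives the identity. By inclusion and exclusion,
\begin{equation}\label{cheb}
\langle(e,U_{k_1}(X)U_{k_2}(X)e)\,(e,U_{k_3}(X)U_{k_4}(X)e)\rangle
\end{equation}
is therefore the total weight of the pairings with no adjacent pair within a word. These include all of ours.

Put $u_k={:}X^k{:}\,e$ for $k\le2L$, and $u_{-1}=0$. By Eq.~(\ref{iso}), $Xu_k=u_{k+1}+u_{k-1}+\delta_k$ with $\|\delta_k\|\le CL/N$, so
\[
U_k(X)e-u_k=\sum_{j<k}U_{k-1-j}(X)\,\delta_j .
\]
Here $X$ may be replaced by its compression to at most $2L$ bosons. That compression has norm at most $2+2L/N$, and on this interval $|U_j|\le CL$ for $j\le 2L$. Thus $\|U_k(X)e-u_k\|\le CL^3/N$. For $k\ge1$ the variable $(e,u_k)$ has mean zero. Its mean square is at most $Ck/N$, by the computation in Eq.~(\ref{cc}) with $i$ held fixed. Finally, $U_kU_{k'}$ is a sum of at most $L+1$ distinct $U_j$, and $U_0$ occurs exactly when $k=k'$. Hence $(e,U_kU_{k'}e)-\delta_{kk'}$ has mean and mean square $O(L^4/N)$. So (\ref{cheb}) equals $\delta_{k_1k_2}\delta_{k_3k_4}+O(L^4/N)$, which proves Eq.~(\ref{purity}).

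To finish, write $P_L\xi(t)=\zeta'+\zeta''$, where $\zeta'$ consists of the first $\lfloor e^{r'}\rfloor$ Schmidt terms. In each realization $\mathcal J$ is a product map, so it does not increase Schmidt rank. Taking $r'=r$ we get $1-F_{\psi(t)}(r)\le\|\psi(t)-\mathcal J\zeta'\|^2$, and the lower bound follows from Eqs.~(\ref{iso}) and (\ref{duh}). For the upper bound,
\[
F_{\psi(t)}(r)^{1/2}\le\|\psi(t)-\mathcal JP_L\xi(t)\|+\|\mathcal J\zeta'\|+\big(e^r\tr\rho^2_{\mathcal J\zeta''}\big)^{1/4}.
\]
Take mean square norms and use Eqs.~(\ref{iso})--(\ref{purity}) together with $\tr\rho_{\zeta''}^2\le e^{-r'}$.
\end{proof}

\section{Entropy per Letter}

We now study $\xi(t)$. The idea is that, at fixed energy, the letters of the word of $A$ form a stationary quantum spin chain. The velocity will be the entropy per letter of this chain times the number of letters written per unit time.

Let $\mathcal K=\mathbb C^d\otimes\mathcal F$ be the space of $B$, and $h=\sigma d^{-1}\sum_\alpha\gamma_\alpha\otimes\widehat X_\alpha$ its Hamiltonian. The functional $\tau=d^{-1}\tr\otimes(\Omega,\cdot\,\Omega)$ is a faithful trace on the von Neumann algebra generated by the contact matrices and the $\widehat X_\alpha$. Under $\tau$, the operator $h$ is semicircular of radius $2\sigma$ and is free from the contact matrices \cite{Voi}. Write $V=\sum_{\alpha\ge1}\gamma_\alpha\otimes V_\alpha$, so that $\tau(V_\alpha)=0$ and $\sum\tau(V_\alpha^2)=1$. The $V_\alpha$ generate a unital algebra $D\ne\mathbb C$.

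The von Neumann algebra $M$ generated by $h$ and $D$ is the free product of a diffuse abelian algebra and $D$. By Dykema's theorem \cite{Dykema} it is an interpolated free group factor. We need two consequences. The center of $M$ is trivial. Also, $M$ is not amenable, which by Connes' theorem \cite{Connes} means that no state on the bounded operators of $L^2(M)$ is invariant under conjugation by all unitaries of $M$. Here $L^2(M)$ is the completion of $M$ in the norm $\|x\|_2=\tau(x^*x)^{1/2}$, and $M$ acts on it from the left.

Put $b=h+\lambda V$, acting on $\mathbb C^d\otimes\mathcal K$, and let $\eta$ be the normalized partial trace over this $\mathbb C^d$. For $z=E+i\eps$ with $\eps>0$, let $G(z)$ be the compression of $(\widehat H-z)^{-1}$ to the empty word of $A$. The words form a tree, and deleting its root leaves $d^2$ copies of the same tree. The Schur complement formula therefore gives the Dyson equation
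\begin{equation}\label{dyson}
G=(b-z-g)^{-1},\qquad g=\eta(G).
\end{equation}
Write $G=\sum_\alpha\gamma_\alpha\otimes G_\alpha$, with $G_\alpha\in M$ and $G_0=g$. Define $y=\operatorname{Im}g\ge0$ and
\[
T(x)=\eta(GxG^*)=\sum_\alpha G_\alpha xG_\alpha^*,\qquad T^*(x)=\sum_\alpha G^*_\alpha xG_\alpha .
\]
Since $\operatorname{Im}G=G(y+\eps)G^*=G^*(y+\eps)G$, we have
\begin{equation}\label{ward}
T(y+\eps)=T^*(y+\eps)=y .
\end{equation}

As in the theory of the matrix Dyson equation \cite{AEK}, this identity makes $T$ a contraction. Indeed, $\Theta=T^*T$ satisfies $\Theta(y+\eps)\le y+\eps$, so $\|\Theta^k(1)\|$ is bounded in $k$. The map $\Theta^k$ is symmetric and completely positive, so by the Cauchy--Schwarz inequality its norm on $L^2(M)$ is at most $\|\Theta^k(1)\|$. Also $\Theta^k(1)\ge(G_\alpha^*G_\alpha)^{2k}$. Letting $k\to\infty$, we find
\begin{equation}\label{contr}
\|T\|_{L^2(M)\to L^2(M)}\le1,\qquad\|G_\alpha\|\le1 .
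\end{equation}

Thus $G$ is a bounded analytic function. For almost every $E$, the operators $G(E+i\eps)$ and their adjoints have strong limits as $\eps\to0$ \cite{NF}. Equations (\ref{dyson})--(\ref{contr}) then hold with $\eps=0$. With $\varphi=\phi\otimes\Omega$, the measure $\mu$ has the density $\mu(E)=\pi^{-1}(\varphi,\operatorname{Im}G(E)\varphi)$. We call $E$ \emph{regular} if the limits exist and $y(E)\ne0$. Since $\operatorname{Im}G=GyG^*$, $\mu$-almost every energy is regular. In the rest of this section $z=E$ is regular.

\begin{lemma}\label{fixed}
The operator $y$ is injective, and its multiples are the only fixed vectors of $T$, or of $T^*$, in $L^2(M)$.
\end{lemma}

\begin{proof}
A contraction and its adjoint have the same fixed vectors. Let $x\ge0$ be one of them. From $x=T(x)=T^*(x)$, the kernel of $x$ is invariant under all $G_\alpha$ and $G_\alpha^*$. Its projection then commutes with $b=G^{-1}+E+g$, whose entries generate $M$. The center being trivial, $x$ is zero or injective. This applies to $y$.

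If $x=x^*$ is fixed, then $\|x\|_2^2=(x,Tx)\le(|x|,T|x|)$, so $|x|$ is fixed too. The positive and negative parts of $x$ are then fixed, and one of them must vanish. Hence no nonzero fixed vector has $\tau(x)=0$.
\end{proof}

For a word $w=\alpha_k\cdots\alpha_1$ put $G_w=G_{\alpha_k}\cdots G_{\alpha_1}$. For $x,x'\in M$ define
\[
\Xi_k(x,x')=\sum_{|w|=k}|w\rangle\otimes xG_wx'\ \in\ (\mathbb C^{d^2})^{\otimes k}\otimes L^2(M).
\]
The unit vector $\Xi_k(y^{1/2},y^{1/2})/\|y\|_2$ has a marginal $\rho_k$ on $L^2(M)$ and a marginal $\omega_k$ on the letters,
\begin{equation}\label{omega}
\omega_k(w,w')=\tau(yG_wyG_{w'}^*)/\tau(y^2).
\end{equation}
By Eq.~(\ref{ward}), tracing out the first or the last letter of $\omega_k$ gives $\omega_{k-1}$. So the $\omega_k$ define a translation invariant state of a spin chain, an infinite-dimensional analogue of a finitely correlated state \cite{FNW}. Its mean entropy is
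\begin{equation}\label{s}
s(E)=\lim_k S(\omega_k)/k=\inf_kS(\omega_k)/k\le2\ln d .
\end{equation}

This state is ergodic. To see it, take two local observables separated by $j$ letters. Their joint expectation has the form $\tau(x'T^jx)/\tau(y^2)$, while the separate expectations are $\tau(x'y)/\tau(y^2)$ and $\tau(yx)/\tau(y^2)$. By Lemma~\ref{fixed} and the mean ergodic theorem, the Ces\`aro limit in $j$ factorizes.

The next lemma is the reason for linear growth. Its classical model is the positivity of the entropy of a random walk on a nonamenable group \cite{KV}; see Ref.~\cite{DP} for an entropy theory of this type on finite factors. The interpolation step is adapted from work on recovery maps \cite{Wilde}.

\begin{lemma}\label{positive}
At every regular energy, $s(E)>0$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{ward}) and the injectivity of $y$, there are $K_\alpha,K'_\alpha\in M$ with
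\[
K_\alpha y^{1/2}=y^{1/2}G_\alpha,\qquad y^{1/2}K'_\alpha=G_\alpha y^{1/2},\qquad\sum K_\alpha^*K_\alpha=\sum K'_\alpha K_\alpha'^*=1 .
\]
In particular $K_\alpha y=yK'_\alpha$. The channel $\mathcal E(\rho)=\sum K_\alpha\rho K_\alpha^*$ takes $\rho_k$ to $\rho_{k+1}$. Each $\rho_k$ has finite rank and restricts on $M$ to the same state,
\[
\tr(\rho_kx)=\tau_y(x):=\tau(y^2x)/\tau(y^2).
\]
Since $\tau_y(y^{-2})<\infty$, the range of $\rho_k$ lies in the domain of $y^{-1}$. For fixed $j$, the averages
\begin{equation}\label{avg}
\bar\rho_k=\frac1j\sum_{i<j}\rho_{k+i}
\end{equation}
share these properties. Moreover $S(\bar\rho_k)/k\to s$ and $\|\bar\rho_{k+1}-\bar\rho_k\|_1\le2/j$.

Suppose $s=0$. For each $j$ we can then choose $k$ so that $\rho=\bar\rho_k$ and $\rho'=\mathcal E(\rho)$ satisfy $S(\rho')-S(\rho)\le1/j$. On the strip $0\le\operatorname{Re}\theta\le1/2$ define
\[
f(\theta)=\sum_\alpha\tr\big[\rho^{1-\theta}K_\alpha^*\,(\rho'^{\,\theta}y^{-2\theta})\,K_\alpha y^{2\theta}\big].
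\]
Powers of $\rho,\rho'$ are taken on their supports, and $\rho'^{\,\theta}y^{-2\theta}$ means its bounded extension. The function $f$ is bounded, continuous, and analytic inside the strip. We have $f(0)=1$, and $|f|\le1$ on the imaginary axis by the Cauchy--Schwarz inequality. The right derivative at zero is
\[
f'(0)=S(\rho)-S(\rho')+2\tr[(\rho-\rho')\ln y]=S(\rho)-S(\rho'),
\]
because both states restrict to $\tau_y$. For $\theta=1/2+i\beta$, put $Z=\rho^\theta y^{-2i\beta}$ and $Z'=\rho'^{\,\theta}y^{-2i\beta}$. Using $K_\alpha y=yK_\alpha'$ we find $f(\theta)=\sum\tr[(K_\alpha Z)^*Z'K'_\alpha]$, and therefore
\[
1-\operatorname{Re}f(\theta)=\frac12\sum_\alpha\|K_\alpha Z-Z'K'_\alpha\|_\HS^2 .
\]

Thus $1-\operatorname{Re}f$ is a nonnegative harmonic function. Seen from a small real $\theta$, the boundary segment $\{1/2+i\beta:|\beta|\le1\}$ has harmonic measure at least $\theta/C$. Since $|f'(0)|\le1/j$, the last sum is at most $C/j$ for some $|\beta|\le1$. Scalar Lipschitz functions are Lipschitz in the Hilbert--Schmidt norm. Applying this to $x^{1+2i\beta}$, and using the Powers--St\o rmer inequality, we also get
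\[
\|Z-Z'\|^2_\HS\le5\|\rho^{1/2}-\rho'^{1/2}\|_\HS^2\le5\|\rho-\rho'\|_1\le10/j .
\]
We have produced Hilbert--Schmidt operators $Z_j$ on $L^2(M)$ such that
\[
\|K_\alpha Z_j-Z_jK'_\alpha\|_\HS\to0,\qquad\tr(Z_j^*xZ_j)=\tr(Z_jxZ_j^*)=\tau_y(x)\quad(x\in M).
\]

Let $Z$ now denote the vector $(Z_j)$ in an ultrapower of the Hilbert--Schmidt space. Then $K_\alpha Z=ZK'_\alpha$. On the closed span of $MZM$, the left and right actions of $M$ are normal, because $\tau_y$ is normal. In particular, left and right multiplication by $y$ are commuting injective positive operators there. Since
\[
\|y^{-1/2}Zy^{-1/2}\|^2\le\|y^{-1}Z\|\,\|Zy^{-1}\|=1/\tau(y^2),
\]
we can write $Z=y^{1/2}Wy^{1/2}$ with $W\ne0$. The relation $K_\alpha Z=ZK_\alpha'$ becomes $G_\alpha W=WG_\alpha$. So $W$ commutes with the entries of $G$, hence with those of $G^{-1}$ and of $b$, and by normality with all of $M$. But then $x\mapsto(W,xW)/\|W\|^2$ is a state on all bounded operators of $L^2(M)$ that is invariant under the unitaries of $M$. This contradicts nonamenability.
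\end{proof}

\section{Entanglement Velocity}

For regular $E$ define
\begin{equation}\label{v}
\kappa(E)=\frac{\tau(y^2)}{\tau(y)},\qquad v(E)=2\kappa(E)\,s(E),
\end{equation}
and put $v=0$ elsewhere. The function $v$ does not depend on $\phi$, and $0<v\le4\ln d$ at regular energies. We show in this section that it is the growth rate of entanglement.

Let $\xi_k(z)$ be the part of $(\widehat H-z)^{-1}\xi(0)$ in which the word of $A$ has length $k$. By the Schur complement formula, its component along $\alpha_k\cdots\alpha_1$ is $(-d)^{-k}G\gamma_{\alpha_k}G\cdots\gamma_{\alpha_1}G\varphi$. Its reduced operator on $\mathcal K$ is consequently
\[
Q_k(z)=T^k(Q_0),\qquad Q_0=\sum_{i=1}^d|\varphi_i\rangle\langle\varphi_i|,\qquad\text{where }\ G\varphi=\sum_i|i\rangle\otimes\varphi_i .
\]
For $x\ge0$ in $M$ we have $\tr(Q_0x)\le d^2\tau(T^*x)\le C\tau(x)$. So the restriction of $Q_0$ to $M$ has a density $q_0\le C$ with respect to $\tau$. That of $Q_k$ has the density $q_k=T^kq_0$, and by Eq.~(\ref{contr}),
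\begin{equation}\label{bdd}
\|\xi_k(z)\|^2=\tau(q_k)\le\|q_k\|_2\le C
\end{equation}
uniformly in $k$ and $z$, boundary values included.

We say that a bounded sequence of bipartite vectors $\chi_k$ has \emph{rate} $s$ if, for every $\delta>0$,
\[
F_{\chi_k}(k(s-\delta))\to0,\qquad\|\chi_k\|^2-F_{\chi_k}(k(s+\delta))\to0 .
\]
By the two facts at the end of Sec.~II, this property is preserved by finite sums, by approximations uniform in $k$, and by applying a fixed bounded operator to the second factor.

\begin{lemma}\label{rate}
For almost every regular $E$, and every positive sequence $\eps_k\to0$, the sequence $\xi_k(E+i\eps_k)$ has rate $s(E)$.
\end{lemma}

\begin{proof}
We use the quantum Shannon--McMillan theorem \cite{BKSS}. For an ergodic spin chain of mean entropy $s$ and any $0<\delta<1$, it states that the smallest rank of a projection on $k$ sites with probability at least $1-\delta$ is $e^{ks+o(k)}$. Hence $\Xi_k(y^{1/2},y^{1/2})$ has rate $s(E)$ at every regular energy.

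Let $P$ be the spectral projection of $y$ on $[\delta,1]$. Multiplying on the left and on the right by $Py^{-1/2}$ shows that $\Xi_k(P,P)$ has the same rate. From $\|\Xi_k(x,x')\|^2=\tau(x^*x\,T^k(x'x'^*))$ and Eq.~(\ref{contr}) we get
\[
\|\Xi_k(1,1)-\Xi_k(P,P)\|\le2\tau(1-P)^{1/4},
\]
which tends to zero with $\delta$. So $\Xi_k(1,1)$ has rate $s(E)$. The maps $x\mapsto x\varphi_i$ from $L^2(M)$ to $\mathcal K$ are bounded, because $q_0\le C$. Thus $\sum_{i,w}|i,w\rangle\otimes G_w\varphi_i$ has rate $s(E)$. Its reduced operator is $Q_k(E)$, so $\xi_k(E)$ has this rate too.

It remains to move off the real axis. By the theorems of Egorov and Lusin, almost every regular $E$ is a density point of a compact set of regular energies, containing $E$, on which $s$ is continuous and the convergence just proved is uniform for each $\delta$. The vector $\xi_k(E+i\eps_k)$ is the Poisson integral of $\xi_k(E')$. By Eq.~(\ref{bdd}), up to $o(1)$ it is an average over points $E'$ of that set with $|s(E')-s(E)|<\delta$. Sampling $j$ such points independently shows that it lies within $Cj^{-1/2}+o(1)$ of a mean of $j$ of the vectors $\xi_k(E')$. Such a mean satisfies both conditions in the definition of rate $s(E)$, with $3\delta$ in place of $\delta$. Let $j\to\infty$ and $\delta\to0$.
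\end{proof}

Next we count the letters. Fix a regular $E$, and at $z=E+i\eps$ put $a_k=\tau((y+\eps)q_k)$. Equation~(\ref{ward}) gives $a_k-a_{k+1}=\eps\tau(q_k)$. Also $a_0=(\varphi,\operatorname{Im}G\varphi)=\eps\sum_k\|\xi_k\|^2$. Hence
\[
a_k=\eps\sum_{i\ge k}\tr Q_i,\qquad a_k-a_{k+j}=\eps j\,\tau\Big(q_k\,\frac1j\sum_{i<j}T^{*i}(1)\Big).
\]
At $\eps=0$, Lemma~\ref{fixed} and the mean ergodic theorem give $j^{-1}\sum_{i<j}T^{*i}(1)\to y/\kappa$ in $L^2(M)$. For fixed $j$, this average is continuous in $L^2(M)$ as $\eps\to0$. Given $\delta>0$, we may therefore choose $j$ so that, for all small $\eps$ and all $k$,
\[
a_k-a_{k+j}=\eps j\,\big(a_k/\kappa+O(\delta)\big).
\]
Here we used $\|q_k\|_2\le C$. Iterating, and then letting $\delta\to0$, we obtain
\begin{equation}\label{clock}
\frac\eps\pi\sum_{k\ge x/\eps}\tr Q_k(E+i\eps)\to\mu(E)\,e^{-x/\kappa(E)}\qquad(x\ge0).
\end{equation}

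By Lemma~\ref{rate}, a term with $k\eps s(E)$ below $x$ contributes its whole trace to $F_{Q_k}(x/\eps)$ in the limit, and a term with $k\eps s(E)$ above $x$ contributes nothing. So $(\eps/\pi)\sum_kF_{Q_k}(x/\eps)\to\mu(E)(1-e^{-2x/v(E)})$ for almost every regular $E$. At every $E$ this sum is dominated by $a_0/\pi$, the Poisson integral of $\mu$, which converges to $\mu$ in $L^1$. Therefore, for $x>0$,
\begin{equation}\label{energyside}
\frac\eps\pi\int dE\sum_kF_{Q_k(E+i\eps)}(x/\eps)\to\int\big(1-e^{-2x/v(E)}\big)\mu(E)\,dE .
\end{equation}

We now return from energy to time. Taking reduced operators on $\mathcal K$, Plancherel's theorem gives
\begin{equation}\label{planch}
2\eps\int_0^\infty e^{-2\eps t}\rho_{\xi(t)}\,dt=\frac\eps\pi\int dE\sum_kQ_k(E+i\eps).
\end{equation}
The function $F$ is not linear, but it is nearly so for mixtures of few operators. If a family of positive operators $Q$ takes only $j$ nonzero values, then
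\begin{equation}\label{affine}
F_{\int Q}(r)\le\int F_Q(r)\le F_{\int Q}(r+\ln j).
\end{equation}
The first inequality is convexity. The second follows by taking the span of the $j$ optimal subspaces.

Each mixture in Eq.~(\ref{planch}) can be replaced by one with $j\le\eps^{-C}$ values, at a cost $o(1)$ in integrated trace norm. On the left, keep $t\le\eps^{-2}$ and use that $\rho_{\xi(t)}$ is Lipschitz in $t$. On the right, keep $|E|\le\eps^{-1}$ and $k\le\eps^{-2}$, as Eq.~(\ref{clock}) permits, and use that $Q_k$ is Lipschitz in $E$ with constant $2\eps^{-3}$. The shift $\ln j$ is $o(1/\eps)$, and the limit in Eq.~(\ref{energyside}) is continuous in $x$. Hence $2\eps\int e^{-2\eps t}F_{\xi(t)}(x/\eps)\,dt$ has that same limit. With $r=x/\eps$ and $t=ur$, this says that
\[
\int_0^\infty e^{-2xu}F_{\xi(ur)}(r)\,du\to\int_0^\infty e^{-2xu}\,\mu\{uv\le1\}\,du\qquad(r\to\infty)
\]
for every $x>0$. The exponentials span a dense subspace of $L^1(0,\infty)$. So the average of $F_{\xi(ur)}(r)$ over any bounded interval of $u$ converges to that of $\mu\{uv\le1\}$.

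Finally we remove this last average. By (T), uniformly for $t\le t'\le(1+\delta)t$,
\[
F_{\xi(t')}((x-C\delta)t)-o(1)\le F_{\xi(t)}(xt)\le F_{\xi(t')}((x+C\delta)t)+o(1).
\]
Average over $t'$, let $t\to\infty$, and then let $\delta\to0$. The result is
\begin{equation}\label{limit}
\lim_{t\to\infty}F_{\xi(t)}(xt)=\mu\{E:v(E)\le x\}
\end{equation}
at every $x>0$ where the right side is continuous.

\section{Average Entropy and Average Tsallis Entropy}

We can now state the main result.

\begin{theorem}\label{main}
Consider the ensemble (\ref{model}), with $d$, $\sigma$, $\lambda\ne0$, $V$ and $\phi$ fixed as in Sec.~II. The function $v$ given by Eqs.~(\ref{dyson}), (\ref{omega}), (\ref{s}) and (\ref{v}) is bounded and is strictly positive $\mu$-almost everywhere. If $n\ge m\to\infty$, $t\to\infty$ and $\ln t/\ln m\to0$, then
\begin{equation}\label{page}
\Big\langle\Big|S_A(t)-\int\min\{v(E)t,\ln m\}\,\mu(E)\,dE\Big|\Big\rangle=o(\min\{t,\ln m\}).
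\end{equation}
If moreover $t/\ln m\to\vartheta\in(0,\infty)$ and $(q-1)\ln m\to u\in\mathbb R\setminus\{0\}$, then
\begin{equation}\label{tsallis}
\frac{\langle S_A^{(q)}(t)\rangle}{\ln m}\to\int\frac{1-e^{-u\min\{v(E)\vartheta,\,1\}}}{u}\,\mu(E)\,dE .
\end{equation}
\end{theorem}

\begin{proof}
Positivity is Lemma~\ref{positive}. Put $\ell=\min\{t,\ln m\}$. Passing to a subsequence, suppose that $t/\ell\to\nu$ and $(\ln m)/\ell\to\nu'$. These limits lie in $[1,\infty]$, and one of them equals $1$. With $E$ distributed according to $\mu$, the variable $Y=\min\{\nu v(E),\nu'\}$ is bounded.

In Lemma~\ref{finite} we have $L=m^{o(1)}$. Take $r=x\ell$ with $0<x<\nu'$, and $r'=r+\ell^{1/2}$. Then Eqs.~(\ref{compare}) and (\ref{limit}) give
\[
\langle F_{\psi(t)}(x\ell)\rangle\to\mu\{Y\le x\}
\]
at continuity points. When $\nu=\infty$ this uses $v>0$. For $x>\nu'$ both sides are eventually $1$. Also, $F_{\psi(t)}(r)$ is $2t$-Lipschitz in $H$, so by the Gaussian Poincar\'e inequality its variance is at most $Ct^2/m$. Hence $F_{\psi(t)}(x\ell)$ itself converges in mean.

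Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\rho_A(t)$, and put
\[
\Sigma=\sum_kp_k\ln k=\int_0^{\ln m}\big(1-F_{\psi(t)}(r)\big)\,dr .
\]
By (T) and Eq.~(\ref{compare}), the mean of the integrand is at most $Ce^{-r/C}+CL^2/m$ for $r\ge Ct$. So $\Sigma/\ell\to\int Y d\mu$ in mean. Since $kp_k\le1$, and by Gibbs' inequality with weights proportional to $k^{-1-\delta}$,
\[
\Sigma\le S_A\le(1+\delta)\Sigma+\ln(1+1/\delta)\qquad(\delta>0).
\]
This proves Eq.~(\ref{page}).

For Eq.~(\ref{tsallis}), draw $H$ and then draw $k$ with probability $p_k$. The variable $\ln(1/p_k)-\ln k$ is nonnegative and has mean $\langle S_A-\Sigma\rangle=o(\ln m)$. Thus $Y_m=\ln(1/p_k)/\ln m$ converges in law to $\min\{v(E)\vartheta,1\}$. The probability that $Y_m>x$ is at most $m^{1-x}$, so its exponential moments converge as well. It remains to note that $\langle\tr\rho_A^q\rangle$ is the mean of $\exp[-(q-1)Y_m\ln m]$.
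\end{proof}

Two cases of Eq.~(\ref{page}) deserve mention. For $1\ll t\ll\ln m$ the growth is linear,
\[
\langle S_A(t)\rangle\sim t\int v(E)\,\mu(E)\,dE ,
\]
with a strictly positive coefficient. For $\ln m\ll t\le m^{o(1)}$ we get $\langle S_A(t)\rangle\sim S_{m,n}$. In between, each energy saturates at its own time $(\ln m)/v(E)$. The corner of the Page curve is therefore rounded on the scale of $\ln m$ itself, unless $v$ is constant. Letting $u\to0$ in Eq.~(\ref{tsallis}) returns the ordinary entropy, as in Ref.~\cite{MML}.

\section{Weak Coupling}

For nearly isolated subsystems the velocity becomes explicit. Let $\varrho_0$ be the density of states of the uncoupled system, that is, the convolution of the semicircle laws of radii $2$ and $2\sigma$. The following result confirms, for the present ensemble, the leading term predicted in Ref.~\cite{DKZ}.

\begin{theorem}\label{golden}
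Fix $d$, $\sigma$ and $V$ as in Sec.~II, and let $\lambda\to0$ along any sequence. For almost every $E$ with $|E|<2+2\sigma$,
\begin{equation}\label{gr}
v(E)=(1+o(1))\,\Gamma(E)\ln\frac1{\Gamma(E)},\qquad\Gamma(E)=2\pi\lambda^2\varrho_0(E).
\end{equation}
\end{theorem}

\begin{proof}
Fix an $E$ at which the boundary values exist for all $\lambda$ in the sequence. The algebra $M$ does not depend on $\lambda$, and the constants below do not depend on $\lambda$ or $k$.

We begin with the Dyson equation. Since $G$ is bounded uniformly in $\lambda$, we can expand Eq.~(\ref{dyson}) around $(h-E-g)^{-1}$. Using $\eta(V)=0$ we get, in operator norm,
\begin{equation}\label{expand}
g=(h-E-g)^{-1}+O(\lambda^2),\qquad G_\alpha=-\lambda gV_\alpha g+O(\lambda^2)\quad(\alpha\ge1).
\end{equation}
With $a=(h-E)/2$, it follows that $[g,h]=O(\lambda^2)$ and $(g-a)^2=a^2-1+O(\lambda^2)$. Write $g-a=x+iy$, and work in the C$^*$-algebra of bounded sequences modulo null sequences. There $xy+yx=0$ and $x^2-y^2=a^2-1$. So $x$ commutes with $y^2$, hence with $y\ge0$, and $xy=0$. We conclude that, in norm,
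\begin{equation}\label{y0}
y\to y_0=(1-a^2)_+^{1/2},\qquad y^{1/2}g\to\chi_0=y_0^{1/2}(a+iy_0).
\end{equation}
Here $\tau(y_0)=\pi\varrho_0(E)>0$, so $E$ is regular for small $\lambda$.

Let $p=\sum_{\alpha\ge1}\omega_1(\alpha,\alpha)$ be the probability of a nonzero letter. By Eq.~(\ref{ward}), $gyg^*$ and $g^*yg$ are both $y+O(\lambda^2)$. By freeness, $\tau(y_0V_\alpha y_0V_\alpha)=\tau(y_0)^2\tau(V_\alpha^2)$. Therefore
\[
p\sim\lambda^2\tau(y_0)^2/\tau(y_0^2),\qquad2\kappa p\sim\Gamma(E),
\]
and we must show that $s\sim p\ln(1/p)$. The upper bound is immediate, since $s\le S(\omega_1)\le p\ln(1/p)+Cp$.

For the lower bound take $j=\lceil\lambda^{-2}\rceil$ in Eq.~(\ref{avg}), and put $\rho=\bar\rho_k$ and $\rho'=\bar\rho_{k+1}$. Split $\mathcal E=\mathcal E_0+\mathcal E_1$ into the term $\alpha=0$ and the rest. Put $\rho^{(i)}=\mathcal E_i(\rho)$, so that $\tr\rho^{(1)}=p$. We claim that a nonzero letter can be detected in $L^2(M)$: for each $\delta>0$ and all small $\lambda$, there is $0\le\Pi\le1$ with
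\begin{equation}\label{test}
\tr\rho'\Pi\le C_\delta\lambda^2,\qquad\tr\rho^{(1)}\Pi\ge(1-\delta)p .
\end{equation}

To prove this, write $\bar\rho_k=y^{1/2}R_ky^{1/2}$, where
\[
R_k=\frac1{j\,\tau(y^2)}\sum_{i<j}T^{k+i}\big(|y^{1/2}\rangle\langle y^{1/2}|\big).
\]
Each term of this average has trace $1/\kappa$. So $R_{k+1}=T(R_k)$ differs from $R_k$ by $O(\lambda^2)$ in trace norm. For a bounded operator $\Lambda$ on $L^2(M)$ put $\Lambda'=g^*\Lambda-\Lambda g$. Equation~(\ref{dyson}) gives $G^*\Lambda-\Lambda G=G^*([\Lambda,b]+\Lambda')G$. Applying $\eta$,
\[
\Lambda'-T^*(\Lambda')=T^*([\Lambda,h])+\lambda\,\eta(G^*[\Lambda,V]G).
\]
The last term is $O(\lambda^2\|\Lambda\|)$, because $G=g+O(\lambda)$ and $\eta(V)=0$. Taking the trace against $R_k$ gives
\begin{equation}\label{comm}
|\tr R_{k+1}[\Lambda,h]|\le C\lambda^2\|\Lambda\| .
\end{equation}

By freeness, $L^2(M)=\mathcal L_1\otimes\mathcal L_2$. Here $\mathcal L_1$ consists of the square integrable functions of $h$. The space $\mathcal L_2$ is spanned by $1$ and by the alternating products of centered elements of $D$ and centered functions of $h$ that begin in $D$. In the basis $U_i(h/\sigma)$ of $\mathcal L_1$ we have $h=\sigma(l+l^*)$, with $l$ the shift. Let $\Pi_r$ project onto the basis vectors with $i\le r$. We have
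\[
[l+l^*,l-l^*]=2\Pi_0,\qquad\Pi_r=\sum_{i\le r}U_i(h/\sigma)\,\Pi_0\,U_i(h/\sigma),
\]
so $\Pi_r=[\Lambda_r,h]$ for some bounded $\Lambda_r$.

Take $\Pi=f(y)\Pi_rf(y)$, where $0\le f\le1$ is smooth and vanishes near zero. The operator $\tilde y=y^{1/2}f(y)$ is a smooth function of $y$, so $[\tilde y,h]=O(\lambda^2)$. Equation~(\ref{comm}) with $\Lambda=\tilde y\Lambda_r\tilde y$ then gives the first half of (\ref{test}), with a constant depending on $f$ and $r$.

With $\Lambda=\Lambda_0$ it gives $\|\Pi_0gR_k^{1/2}\|_\HS^2\le\tr R_{k+1}\Pi_0\le C\lambda^2$. Also $(1-\Pi_0)V_\alpha(1-\Pi_0)=0$, because $V_\alpha$ is a centered element of $D$. Hence, in Hilbert--Schmidt norm,
\[
y^{1/2}G_\alpha R_k^{1/2}=-\lambda\,y^{1/2}g\,\Pi_0V_\alpha gR_k^{1/2}+O(\lambda^2)\qquad(\alpha\ge1).
\]
It follows that $\tr\rho^{(1)}(1-\Pi)\le C\lambda^2\big(\|(1-\Pi)^{1/2}y^{1/2}g\Pi_0\|^2+\lambda^2\big)$, with $C$ independent of $f$ and $r$. By Eq.~(\ref{y0}), the squared norm tends to $\|\chi_0\|_2^2-\|\Pi_rf(y_0)\chi_0\|_2^2$. Since $\chi_0$ vanishes where $y_0$ does, a suitable choice of $f$ and $r$ makes this as small as we wish. This proves (\ref{test}).

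We convert (\ref{test}) into entropy by means of $S(\rho\|x)=\tr\rho(\ln\rho-\ln x)$, which decreases under channels \cite{Lindblad} and decreases when $x$ increases. Apply this to the channel $\mathcal E_0\oplus\mathcal E_1$ with $x=y^2$. (Although $y^2$ has infinite trace, it is the increasing limit of operators $yPy$, where $P$ is a finite rank projection whose range contains that of $y^{-1}\rho$. The inequality passes to the limit by monotone convergence.) We have $\mathcal E_0(y^2)\le y^2$ and $\mathcal E_1(y^2)\le C\lambda^2y\le C\lambda^2$, so
\[
S(\rho\|y^2)\ge S(\rho^{(0)}\|y^2)+S(\rho^{(1)}\|C\lambda^2).
\]
Since $\rho$ and $\rho'$ agree on $M$, this reads
\[
S(\rho^{(0)})+S(\rho^{(1)})-S(\rho)\ge-p\ln(C\lambda^2)+\tr\rho^{(1)}\ln y^2\ge p\ln(1/p)-Cp .
\]
In the last step we used that $\rho^{(1)}$ has density at most $C\lambda^2y$ on $M$. On the other hand, measuring $\Pi$ and using (\ref{test}),
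\begin{align*}
S(\rho')-S(\rho^{(0)})-S(\rho^{(1)})&=S(\rho^{(0)}\|\rho')+S(\rho^{(1)}\|\rho')\\
&\ge-p+p\ln p+p\Big[(1-\delta)\ln\frac1{C_\delta\lambda^2}-\ln2\Big].
\end{align*}
Adding the two bounds gives $S(\bar\rho_{k+1})-S(\bar\rho_k)\ge(1-\delta)p\ln(1/p)-C_\delta p$ for every $k$. As $S(\bar\rho_k)/k\to s$, the same bound holds for $s$. Let $\lambda\to0$ and then $\delta\to0$.
\end{proof}

\section{Summary}

For two GUE Hamiltonians joined by a fixed contact interaction with vanishing partial traces, we have obtained the entropy of a subsystem as a function of time, to leading order and for $1\ll t\le m^{o(1)}$. It grows linearly at every nonzero coupling and approaches Page's value on the time scale $\ln m$. The velocity is the entropy per letter of a stationary spin chain multiplied by the rate at which letters are produced. It is positive because the operators that drive the chain generate a nonamenable algebra. At weak coupling, transitions occur at the golden rule rate $\Gamma$, and each contributes an entropy $\ln(1/\Gamma)$.

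Several questions remain open. We have not determined the corrections to the leading order, nor the Tsallis entropy at fixed $q\ne1$. Beyond $t=m^{o(1)}$ we control only the infinite-time average (\ref{bar}). Finally, the two Hamiltonians have no spatial structure, and the corresponding statement for interacting spin chains is not proved here.

\end{document}
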